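\documentclass[12pt]{amsart}
\usepackage{mathrsfs,amsmath,amssymb}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem*{rems}{Remarks}
\title[The occupation operator of a Brownian projection]{Spectral distribution of the occupation operator of a projection rotated by a free unitary Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $P$ be an orthogonal projection of rank $\theta\in(0,1)$ which is free from a free unitary Brownian motion $Y$. We determine the spectral distribution of the occupation operator $O_t=\int_0^tY_sPY_s^\star\,ds$ by showing that its Cauchy transform is governed by a boundary value problem for the Weierstrass equation. We deduce that for every $t>0$ this distribution has a H\"older continuous density, supported on finitely many intervals inside $(0,t)$. When $\theta\le1/2$, every interval but the lowest has a mass which is an integer multiple of $\theta$. When $\theta=1/2$, there are two intervals before an explicit time $t_c\approx6.443$ and one from then on, and at time $t_c$ the density has a cube root cusp.
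\end{abstract}

\maketitle

\section{Reminder and main results}

Throughout, $\mathscr A$ is a von Neumann algebra with a faithful normal tracial state $\tau$. It contains a free unitary Brownian motion $Y=(Y_s)_{s\ge0}$ (\cite{Bi1}) and an orthogonal projection $P$ which is $\star$-free from $Y$ and has rank $\theta=\tau(P)\in(0,1)$. We write $P_s=Y_sPY_s^\star$.

The relative position of two points of the path $(P_s)$ is well understood. For $\theta=1/2$, Demni, Hamdi and Hmidi showed that $(2P-1)(2P_t-1)$ is distributed as $Y_{2t}$ (\cite{DHH}). For arbitrary $\theta$, Demni and Hmidi solved a Burgers equation along an explicit flow and deduced that $P$ and $P_t$ are in general position (\cite{DH}):
\[
\tau(P\wedge P_t)=\max(2\theta-1,0),\qquad t>0.
\]
Other initial pairs of projections are treated in \cite{CK}, \cite{IU}, \cite{Ham}, and a non-compact counterpart in \cite{ADG}.

Here we ask for the position of the path as a whole. The principal angles between $P$ and $P_t$ are encoded in the spectrum of $P+P_t$. The analogue of this sum for the path is the \emph{occupation operator}
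\[
O_t:=\int_0^tP_s\,ds,\qquad 0\le O_t\le t .
\]
Its quadratic form measures the time that a vector spends in the moving subspace, and its spectral decomposition is the principal component analysis of the path. What is its spectral distribution $\nu_t$?

The moments of $\nu_t$ involve all the traces $\tau(P_{s_1}\cdots P_{s_n})$, with the times in every order, so two-time results do not reach them. To our knowledge $\nu_t$ has not been studied. The closest work we know is Ortmann's on quadratic functionals of the additive free Brownian bridge (\cite{Ort}). It rests on an expansion in free semicircular elements, which describes $O_t$ only as $t\to0$. It turns out that the problem is integrable for all $t$, with elliptic functions in place of the exponentials of \cite{DH}.

Fix $t>0$. For $z$ outside the spectrum of $O_t$ and $0\le s\le t$, set
\[
G:=\tau[(z-O_t)^{-1}],\qquad f(s):=\tau[P_s(z-O_t)^{-1}],\qquad c:=f(0),
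\]
and
\[
\Pi(u):=(u-\theta G)^2+4u(u-G)(u-c).
\]
A dot stands for $\partial_s$.

\begin{teo}\label{T1}
For any $\theta\in(0,1)$ and $t>0$, the function $f$ solves
\begin{equation}\label{ode}
\ddot f=\tfrac12\Pi'(f),\qquad f(0)=c,\qquad \dot f(0)=c-\theta G,
\end{equation}
so that $\dot f^2=\Pi(f)$. Moreover $f(t-s)=f(s)$ and
\begin{equation}\label{bc}
\dot f(t/2)=0,\qquad zG=1+2\int_0^{t/2}f(s)\,ds .
\end{equation}
These equations determine $\nu_t$. Namely, its $R$-transform extends analytically to the disc $|\gamma|<1/52$, where it equals $\int_0^tm(s)\,ds$, and $m$ is the only continuous function with $\|m\|_\infty\le2$ such that
\begin{equation}\label{fix}
m(s)=\theta+\gamma\int_0^te^{-|s-r|}\big[2(1+m(0))m(r)-3m(r)^2-m(0)\big]dr .
\end{equation}
\end{teo}

We call \emph{bands} the connected components of the support of $\nu_t$, and \emph{gaps} the bounded components of its complement in $\mathbb R$. Replacing $P$ by $1-P$ turns $O_t$ into $t-O_t$, so it is enough to describe the bands for $\theta\le1/2$.

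\begin{teo}\label{T2}
Let $\theta\in(0,1)$ and $t>0$.
\begin{enumerate}
\item The measure $\nu_t$ has a H\"older continuous density $\varrho_t$, which is real analytic outside a finite set. Its support is a compact subset of the open interval $(0,t)$.
\item If $\theta\le1/2$ and $\lambda$ lies in a gap, then $\nu_t((\lambda,\infty))$ is an integer multiple of $\theta$. In particular there are at most $\lceil1/\theta\rceil$ bands.
\item For fixed $\theta$, there are at least two bands when $t$ is small and exactly one when $t$ is large. For fixed $t$, the number of bands tends to infinity as $\theta\to0$.
\end{enumerate}
\end{teo}

Thus the atom of weight $|2\theta-1|$, which by \cite{DH} persists forever in the distribution of $P+P_t$, disappears at once when the intermediate times are included.

For $\theta=1/2$ we locate the change in the number of bands exactly. Write
\[
t=4a\tanh a\quad(a>0),\qquad \Delta(a):=a(\cosh2a-2)-\tfrac32\sinh2a .
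\]
The Taylor series of $\Delta(a)/a$ has constant term $-4$, and its other coefficients are nonnegative and not all zero. Hence $\Delta$ has a unique positive zero $a_c\approx1.718$, where it passes from negative to positive values. Put
\[
t_c:=4a_c\tanh a_c\approx6.443 .
\]

\begin{teo}\label{T3}
Let $\theta=1/2$.
\begin{enumerate}
\item If $0<t<t_c$, there are exactly two bands, $O_t-t/2$ is invertible, and
\[
\tau\big[(O_t-t/2)^{-2}\big]=\frac{\cosh^5a}{|\Delta(a)|\sinh^3a}.
\]
\item If $t=t_c$, there is one band and, as $\lambda\to0$,
\[
\varrho_t(t/2+\lambda)\sim\frac{\sqrt3}{2\pi}\Big(\frac{|\lambda|}{\beta_c}\Big)^{1/3},\qquad \beta_c:=\frac{21\tanh^8a_c}{2(3\tanh^2a_c-1)} .
\]
\item If $t>t_c$, there is one band and $\varrho_t(t/2)>0$.
\end{enumerate}
\end{teo}

By comparison, the central gap of $P+P_t$ closes already at $t=2$, when the spectrum of $Y_{2t}$ fills the circle. For $\theta\ne1/2$ we do not determine the times at which the number of bands changes.

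Some of our tools are borrowed. Resolvents which are martingales along characteristic curves go back to Biane's work on subordination (\cite{Bi2}). Closing an evolution equation by means of an additional variable, and solving it as a Hamiltonian system, is the method of \cite{DHK}. Cube root cusps and quantized band masses are known for the Dyson equation with linear self-energy (\cite{AEK}), although we do not use that theory.

The plan is the following. Section 2 constructs a martingale ending at the resolvent of $O_t$, and Section 3 integrates its characteristic equations, which gives Theorem \ref{T1}. Section 4 proves the first two assertions of Theorem \ref{T2}, and Section 5 proves Theorem \ref{T3}. The last section counts the bands in the limiting regimes.

\section{Dynamics of the resolvent}

We may assume that $dY_s=i\,dX_sY_s-\frac12Y_s\,ds$ and $Y_0=1$, where $X$ is a free additive Brownian motion for a filtration $(\mathscr A_s)$ with $P\in\mathscr A_0$. Let $\mathbb E_s$ be the conditional expectation onto $\mathscr A_s$. We use the free It\^o formula of \cite{BS}, whose rule is $dX_s\,Z\,dX_s=\tau(Z)\,ds$ for $Z\in\mathscr A_s$. It gives
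\begin{gather}
dP_s=i[dX_s,P_s]+(\theta-P_s)\,ds,\label{dP}\\
[dX_s,P_s]\,Z\,[dX_s,P_s]=\big\{(2\tau(P_sZ)-\tau(Z))P_s-\tau(P_sZ)\big\}\,ds.\label{rule}
\end{gather}
The right-hand side of \eqref{rule} lies in the span of $1$ and $P_s$ because $P_s^2=P_s$. This is why two scalar variables suffice below. The operator norm Burkholder--Gundy inequality of \cite{BS} also gives, as $s\to0$,
\begin{equation}\label{small}
\|Y_s-1\|=O(s^{1/2}),\qquad\|Y_s-1-iX_s\|=O(s).
\end{equation}
In particular $s\mapsto P_s$ is norm continuous and $\|O_t-tP\|=O(t^{3/2})$.

Let $\mathbb C^+$ be the open upper half-plane. For $z\in\mathbb C^+$, both $f(s)$ and $G-f(s)$ have negative imaginary part.

\begin{pro}\label{P1}
There are functions $w,x$ on $[0,t]\times\mathbb C^+$, of class $C^1$ in $s$ and analytic in $z$, such that $\Im w>0$, $\Im(w-x)>0$ and
\begin{equation}\label{sub}
\mathbb E_s[(z-O_t)^{-1}]=(w(s)-x(s)P_s-O_s)^{-1}.
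\end{equation}
They satisfy $w(t)=z$, $x(t)=0$ and
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dot w=\theta x+x^2f,\\
\dot x=-1+x+x^2(2f-G),\\
\dot f=\theta G-f+2xf(G-f).
\end{array}\right.
\end{equation}
Moreover, with principal logarithms,
\begin{multline}\label{log}
\tau[\log(z-O_t)]=\theta\log(w(0)-x(0))+(1-\theta)\log w(0)\\+\int_0^tx^2f(G-f)\,ds .
\end{multline}
\end{pro}

\begin{proof}
We first take $|z|$ large. For $|w|>|x|+t$ set
\[
\mathsf G(s,w,x)=\tau[(w-xP_s-O_s)^{-1}],\quad \mathsf f(s,w,x)=\tau[P_s(w-xP_s-O_s)^{-1}].
\]
Solve the first two equations of \eqref{sys} backwards from $(w,x)(t)=(z,0)$, with $\mathsf f,\mathsf G$ in place of $f,G$. In the region $|x|\le2$, $|w-z|\le2t$, these two functions are $O(1/|z|)$. Without them, the solution has $x=1-e^{s-t}$ and stays in the interior of the region. Hence for large $|z|$ the solution exists on $[0,t]$ and stays in the region.

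Along this solution put
\[
T_s=w-xP_s-O_s,\qquad R_s=T_s^{-1},\qquad D_s=x^2\{\mathsf f-(2\mathsf f-\mathsf G)P_s\}.
\]
Then \eqref{dP} and \eqref{rule} give
\[
dT_s=-ix[dX_s,P_s]+D_s\,ds,\qquad dT_s\,R_s\,dT_s=D_s\,ds .
\]
Since $\|T_s-z\|<|z|/2$, It\^o's formula applies term by term to the expansions of $R_s$ and $\log T_s$ in powers of $T_s-z$. We get
\[
dR_s=-R_s\,dT_s\,R_s+R_s\,dT_s\,R_s\,dT_s\,R_s=ix\,R_s[dX_s,P_s]R_s .
\]
So $(R_s)$ is a martingale with $R_t=(z-O_t)^{-1}$. This proves \eqref{sub}, and shows that $\mathsf G=G$ and $\mathsf f=f$ along the solution. Applying It\^o's formula to $f=\tau(P_sR_s)$ and using \eqref{rule} again, we find
\[
\dot f=\theta G-f-x\,\tau\big[\{(2f-G)P_s-f\}R_s\big]=\theta G-f+2xf(G-f).
\]
Finally
\[
d\tau[\log T_s]=\tau[R_s\,dT_s]-\tfrac12\tau[R_s\,dT_s\,R_s\,dT_s]=\tfrac12\tau[R_sD_s]\,ds,
\]
and $\frac12\tau[R_sD_s]=x^2f(G-f)$. This gives \eqref{log} when $\Im z$ is large.

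Now let $z\in\mathbb C^+$ be arbitrary. We have
\[
-\Im\,\mathbb E_s[(z-O_t)^{-1}]\ge\frac{\Im z}{(|z|+t)^2}.
\]
Hence $(\mathbb E_s[(z-O_t)^{-1}])^{-1}+O_s$ is analytic on $\mathbb C^+$, has strictly positive imaginary part, and is locally bounded in $z$ uniformly in $s$. It belongs to the span of $1$ and $P_s$ for large $|z|$, hence for all $z$. This defines $w,x$ and gives the two inequalities. By Vitali's theorem $w$ and $x$ are continuous in $s$. The integral form of \eqref{sys} and the identity \eqref{log} then persist by analytic continuation.
\end{proof}

\section{Resolution of the characteristic equations}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $z\in\mathbb C^+$. The last two equations of \eqref{sys} read $\dot f=\partial_x\mathcal H$ and $\dot x=-\partial_f\mathcal H$, where
\[
\mathcal H=f+x(\theta G-f)+x^2f(G-f).
\]
So $\mathcal H$ is constant, and it equals $f(t)$ because $x(t)=0$. At $s=0$, \eqref{sub} gives
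\begin{equation}\label{init}
w(0)-x(0)=\frac\theta c,\qquad w(0)=\frac{1-\theta}{G-c}.
\end{equation}
Thus $x(0)\,c\,(G-c)=c-\theta G$, and therefore $\mathcal H=c$. It follows that
\begin{equation}\label{robin}
f(0)=f(t)=c,\qquad \dot f(0)=-\dot f(t)=c-\theta G .
\end{equation}
Differentiating the third equation of \eqref{sys}, we obtain
\[
\ddot f=f-\theta G-2f(G-f)+2(G-2f)(\mathcal H-f)=\tfrac12\Pi'(f).
\]
This is \eqref{ode}, and $\dot f^2=\Pi(f)$ because this equality holds at $s=0$. By \eqref{robin}, $f(t-\cdot)$ solves the same Cauchy problem as $f$. So $f$ is symmetric and $\dot f(t/2)=0$. The second equation of \eqref{bc} is the trace of $(z-O_t)(z-O_t)^{-1}=1$. Written in integral form, all these relations extend analytically to the resolvent set of $O_t$, which is connected.

For large $|z|$ put $m=f/G$, which is uniformly close to $\theta$. Then $n=m-\theta$ satisfies
\[
n-\ddot n=2G\big[2(1+m(0))m-3m^2-m(0)\big],
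\]
with $\dot n(0)=n(0)$ and $\dot n(t)=-n(t)$. The Green function of this problem is $\frac12e^{-|s-r|}$, so \eqref{fix} holds with $\gamma=G$. On the ball $\|m\|_\infty\le2$, the bracket is bounded by $26$ and is $23$-Lipschitz, while $\int_0^te^{-|s-r|}dr\le2$. Hence for $|\gamma|<1/52$ the right-hand side of \eqref{fix} is a strict contraction of this ball, and its fixed point is analytic in $\gamma$. By \eqref{bc}, $z=1/G+\int_0^tm$, which identifies the $R$-transform.
\end{proof}

\begin{rems}\leavevmode
\begin{itemize}
\item When $\Pi$ has simple roots, Theorem \ref{T1} says that
\[
f(s)=\wp(s-t/2+\omega)-\frac{1-4G-4c}{12},
\]
where $\wp$ is the Weierstrass function of the curve $v^2=\Pi(u)$ and $\omega$ is a half-period.
\item Iterating \eqref{fix} yields all the free cumulants. The first two are $\theta t$ and
\[
\sigma_t^2=2\theta(1-\theta)(t-1+e^{-t}).
\]
\item The term $f$ in $\mathcal H$ is produced by $O_s$. Without it, $\Pi$ would be quadratic and the solutions would be exponential, as they are in \cite{DH}.
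\end{itemize}
\end{rems}

\section{The density and the masses of the bands}

This section consists of four lemmas. The first three prove Theorem \ref{T2}(1), and the last one proves Theorem \ref{T2}(2).

\subsection{The density}

\begin{lem}\label{L1}
The operators $O_t$ and $t-O_t$ are invertible for every $t>0$.
\end{lem}

\begin{proof}
By the symmetry $P\mapsto1-P$, and since $O_t$ increases with $t$, it suffices to treat $O_t$ for small $t$. We use a Fourier expansion, as in \cite{Ort}. Fix an integer $N>1/\theta$ and put, for $1\le n\le N$,
\[
V_n=\sqrt{\frac2t}\int_0^t\cos\frac{\pi ns}{t}\,Y_s\,ds,\qquad \xi_n=\sqrt{\frac2t}\int_0^t\sin\frac{\pi ns}{t}\,dX_s .
\]
The $\xi_n$ form a standard semicircular system, free from $P$. By \eqref{small} and an integration by parts, $V_n=-it\xi_n/(\pi n)+O(t^{3/2})$ in norm. Bessel's inequality, applied to the functions $s\mapsto PY_s^\star\zeta$ with $\zeta\in L^2(\mathscr A,\tau)$, gives
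\[
O_t\ge\sum_{n=1}^NV_nPV_n^\star\ge\frac{t^2}{\pi^2N^2}\sum_{n=1}^N\xi_nP\xi_n-O(t^{5/2}).
\]
Summing over non-crossing pairings shows that the $k$-th moment of $\sum\xi_nP\xi_n$ is $\sum_{p\in NC(k)}(N\theta)^{|p|}$. This sum is therefore a free Poisson element of rate $N\theta>1$, and it is bounded below by $(\sqrt{N\theta}-1)^2>0$ (\cite{NS}, Lecture 12).
\end{proof}

The next lemma is the main estimate. A large solution of \eqref{ode} either varies rapidly or stays near an equilibrium. The positivity in Proposition \ref{P1} excludes the first possibility, and Lemma \ref{L1} excludes the second.

\begin{lem}\label{L2}
The quantities $|G|$ and $\|f\|_\infty$ are bounded uniformly in $z\in\mathbb C^+$.
\end{lem}

\begin{proof}
Put $\eta_1=\Im(w-x)$, $\eta_0=\Im w$ and $\eta=\eta_0+\eta_1$, so that $|\Im x|\le\eta$. Let $R_s$ be the operator \eqref{sub}. Since $-\Im R_s=R_s^\star\{\eta_1P_s+\eta_0(1-P_s)\}R_s$, we have
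\begin{equation}\label{ward}
|\Im G|=\eta_1\|P_sR_s\|_2^2+\eta_0\|(1-P_s)R_s\|_2^2\ge\eta_1|f|^2+\eta_0|G-f|^2 .
\end{equation}
By \eqref{sys}, the derivative of $2w-x$ is $1+(2\theta-1)x+x^2G$. Since
\[
\Im(x^2G)=|x|^2\,\Im G+2\,\Im x\,\Re(xG),
\]
we obtain
\[
\dot\eta\le-|x|^2|\Im G|+(1+2|xG|)\eta .
\]
Let $I\subset[0,t]$ be a closed interval and let $\mu_I$ be the minimum of $\min(|f|,|G-f|)$ on $I$. By \eqref{ward}, $0<\eta\le|\Im G|/\mu_I^2$ on $I$. Integrating over $I$ and dividing by $|\Im G|$ yields
\begin{equation}\label{key}
\mu_I^2\int_I|x|^2ds\le1+\int_I(1+2|xG|)\,ds .
\end{equation}

Suppose that $M_n:=\max(|G|,\|f\|_\infty)\to\infty$ along a sequence $z_n\in\mathbb C^+$. After extraction, $z_n$ tends to a point $\lambda$ of the spectrum, $G/M_n\to\Gamma$ and $c/M_n\to\chi$. Put $p(u)=u(u-\Gamma)(u-\chi)$. Take any sequence $s_n\in[0,t/2]$ and set
\[
\phi_n(\sigma)=M_n^{-1}f(s_n+\sigma M_n^{-1/2}),\qquad0\le\sigma\le1 .
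\]
By Theorem \ref{T1} and the Arzel\`a--Ascoli theorem, every subsequence of $(\phi_n)$ has a further subsequence converging in $C^2$ to a function $\phi$ such that
\[
\phi'^2=4p(\phi),\qquad\phi''=2p'(\phi).
\]

Assume that $\phi$ is not constant. Choose a nondegenerate closed interval on which $\phi'\ne0$, so that $\phi\ne0,\Gamma$ there. It corresponds to an interval $I_n\subset[0,t]$ of length $\asymp M_n^{-1/2}$. We have $\mu_{I_n}\asymp M_n$, and on $I_n$ the third equation of \eqref{sys} gives
\[
|x|=\frac{|\dot f+f-\theta G|}{2|f||G-f|}\asymp M_n^{-1/2}.
\]
The left-hand side of \eqref{key} is then of order $M_n^{1/2}$, while the right-hand side is bounded. This is impossible.

So $\phi$ is constant, and its value is a multiple root of $p$. A cubic has at most one such root, and the choice $s_n=0$ shows that it is $\chi$. Hence $\chi\in\{0,\Gamma\}$. Since $(s_n)$ was arbitrary and $f$ is symmetric, $f/M_n\to\chi$ uniformly on $[0,t]$. The definition of $M_n$ then forces $|\Gamma|=1$, and \eqref{bc} gives $\lambda=t\chi/\Gamma\in\{0,t\}$. This contradicts Lemma \ref{L1}.
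\end{proof}

\begin{lem}\label{L3}
The functions $G$ and $f$ extend continuously from $\mathbb C^+$ to $\mathbb C^+\cup\mathbb R$, and the extensions satisfy \eqref{ode} and \eqref{bc}. Near each $\lambda\in\mathbb R$, $G$ is a convergent power series in $(z-\lambda)^{1/k}$ for some integer $k\ge1$, and $k=1$ for all but finitely many $\lambda$.
\end{lem}

\begin{proof}
Let $\mathcal U$ be the open set of pairs $(G,c)\in\mathbb C^2$ for which the solution of \eqref{ode} exists on $[0,t/2]$. The functions
\[
\Phi(G,c)=\dot f(t/2),\qquad\Psi(G,c)=1+2\int_0^{t/2}f
\]
are holomorphic on $\mathcal U$. By Lemma \ref{L2} and the Arzel\`a--Ascoli theorem, the closure of $\{(G(z),c(z)):z\in\mathbb C^+\}$ is a compact subset of $\mathcal U$. It is connected and contains $(0,0)$. Since $\partial_c\Phi(0,0)=e^{t/2}\ne0$, the zero set of $\Phi$ in the component of $\mathcal U$ containing $(0,0)$ is an analytic curve.

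The non-constant map $z\mapsto(G(z),c(z))$ takes its values in one irreducible component of this curve. It therefore lifts to a holomorphic map $\ell:\mathbb C^+\to\Sigma$, where the connected Riemann surface $\Sigma$ is the normalization of that component. The normalization map is proper, so $\ell$ has relatively compact range. The meromorphic function $q=\Psi/G$ on $\Sigma$ satisfies $q(\ell(z))=z$, so it is not constant.

The cluster set of $\ell$ at $\lambda\in\mathbb R$ is nonempty, connected and contained in the discrete set $q^{-1}(\lambda)$. It is thus a single point, which gives the continuous extension. Near this point $q=\lambda+\zeta^k$ in a suitable local coordinate $\zeta$, and $G$ is holomorphic in $\zeta$. Finally, $q$ has finitely many critical points in any compact set.
\end{proof}

Theorem \ref{T2}(1) follows from Lemmas \ref{L1} and \ref{L3} by Stieltjes inversion, with $\varrho_t=-\Im G/\pi$ on $\mathbb R$.

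\subsection{The masses}
The mass above a gap is given by a count of zeros, as in Sturm's oscillation theory.

\begin{lem}\label{L4}
Let $\lambda\in\mathbb R$ lie outside the spectrum of $O_t$, and assume that $G>0$ and $c\ne0$ at $z=\lambda$. Then $f$ has a finite number $n$ of zeros in $(0,t/2)$, and
\[
\nu_t((\lambda,\infty))=\theta\,(n+{\bf 1}_{\{c<0\}}).
\]
\end{lem}

\begin{proof}
For $z\in\mathbb C^+$, the third equation of \eqref{sys} and $\dot f^2=\Pi(f)$ give
\[
x^2f(G-f)=\frac{\theta^2G}{2f}+\frac{(1-\theta)^2G}{2(G-f)}-\frac12+c-f+\frac{(f-\theta G)\dot f}{2f(G-f)} .
\]
The last term is odd under $s\mapsto t-s$. So \eqref{log} and \eqref{init} yield
\begin{multline}\label{log2}
\tau[\log(z-O_t)]=\theta\log\frac\theta c+(1-\theta)\log\frac{1-\theta}{G-c}\\
+\int_0^t\Big[\frac{\theta^2G}{2f}+\frac{(1-\theta)^2G}{2(G-f)}-\frac12+c-f\Big]ds .
\end{multline}

At $z=\lambda$ the function $f$ is real. We claim that $\max f<G$. Suppose not. If the maximum is attained at an interior point, then $0=\dot f^2=\Pi(f)>0$ there, since $f\ge G>0$ and $f\ge c$. If it is attained at an endpoint, then by symmetry it is attained at $0$, although $\dot f(0)=c-\theta G>0$. Both cases are impossible, and the claim follows.

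At a zero of $f$ we have $\dot f=\pm\theta G\neq0$. The zeros are thus finitely many and differ from $0,t/2,t$. By symmetry there are $2n$ of them. On a small interval around such a zero, and for $z\in\mathbb C^+$ near $\lambda$, write
\[
\frac{\theta G}{f}=\pm\frac{\dot f}{f}+\frac{\Pi(0)-\Pi(f)}{f\,(\theta G\pm\dot f)} .
\]
As $z\to\lambda$, the second term converges uniformly to a real function. The imaginary part of the integral of the first term tends to $\pi$, because $f$ goes from one real half-axis to the other through the lower half-plane.

Now take imaginary parts in \eqref{log2} and let $z\to\lambda$. The left-hand side tends to $\pi\nu_t((\lambda,\infty))$. On the right, the first term tends to $\pi\theta{\bf 1}_{\{c<0\}}$, each of the $2n$ zeros contributes $\pi\theta/2$, and everything else has a real limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(2)]
The functions $G$, $c$ and $G-c$ are strictly decreasing in a gap, so we may choose $\lambda$ in it where none of them vanishes. If $G>0$, apply Lemma \ref{L4}. If $G<0$, apply it to $1-P$ at the point $t-\lambda$. This shows that $\nu_t((-\infty,\lambda))$ is a multiple of $1-\theta\ge1/2$. Since this mass lies in $(0,1)$, it equals $1-\theta$, and so $\nu_t((\lambda,\infty))=\theta$. Distinct gaps give distinct multiples of $\theta$ in $(0,1)$, so there are at most $\lceil1/\theta\rceil-1$ gaps.
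\end{proof}

\section{The rank one half: proof of Theorem \ref{T3}}

Let $\theta=1/2$, and write $G_t$ when the time matters. The measure $\nu_t$ is symmetric about $t/2$. Hence $G_t$ is purely imaginary on the vertical half-line above $t/2$, and $G_t(t/2)=-i\pi\varrho_t(t/2)$. By Theorem \ref{T2}(2) there is at most one gap, and by symmetry it must contain $t/2$. So we only have to study $G_t$ near $t/2$.

Put $h=G/2-f$, $b=h(0)$ and $\epsilon=G^2/4$. Theorem \ref{T1} becomes
\begin{gather}
\ddot h=(1+4b)h-6h^2+2\epsilon,\qquad h(0)=\dot h(0)=b,\label{h1}\\
\dot h(t/2)=0,\qquad (z-t/2)\,G=1-2\int_0^{t/2}h,\label{h2}
\end{gather}
with the first integral $\dot h^2=h^2-4(h^2-\epsilon)(h-b)$.

\begin{lem}\label{L5}
There is a function $Z_t(G)=\alpha(t)G+\beta(t)G^3+\cdots$ with real coefficients, jointly analytic near every point $(t,0)$ with $t>0$, such that if $G_t(t/2)=0$ then
\begin{equation}\label{inv}
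Z_t(G_t(z))=z-t/2\qquad\text{for $z\in\mathbb C^+$ near $t/2$.}
\end{equation}
Moreover
\[
\alpha(t)=\frac{\sinh^3a}{\cosh^5a}\,\Delta(a),\qquad\beta(t_c)=\beta_c>0 .
\]
\end{lem}

\begin{proof}
\emph{Step 1: a parametrization.} Let $b>0$ and let $\epsilon$ be real and small. For $v\in[0,1/4]$, let $H(v)$ be the solution close to $u:=b+v$ of
\[
H=b+\frac{vH^2}{H^2-\epsilon}.
\]
It is analytic in $(v,\epsilon,b)$, and
\[
H=u+\epsilon\,vu^{-2}+\epsilon^2(vu^{-4}-2v^2u^{-5})+O(\epsilon^3).
\]
Put $v=(1-y^2)/4$ and solve $\dot y=-2H(v)/H'(v)$ with $y(0)=1$. Then $h=H(v)$ satisfies $\dot h=yh$. It therefore satisfies the first integral, and hence \eqref{h1}. The function $y$ reaches $0$ at a time $\mathcal T/2$. Setting $J_n=\int_0^1u^{-n}dy$, we get
\begin{align}
\mathcal T&=\int_0^1\frac{H'}{H}\,dy=J_1+\epsilon\,(3bJ_4-2J_3)+O(\epsilon^2),\label{e1}\\
1-2\int_0^{\mathcal T/2}h&=1-\int_0^1H'\,dy\nonumber\\
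&=\epsilon\,(J_2-2bJ_3)-\epsilon^2(3J_4-12bJ_5+10b^2J_6)+O(\epsilon^3).\label{e2}
\end{align}

\emph{Step 2: the solution with $G=0$.} Assume $G_t(t/2)=0$. Since $|\Im f|\le|\Im G|$, the function $h$ at $z=t/2$ is real. It satisfies \eqref{h1} and \eqref{h2} with $\epsilon=0$, and in particular $2\int_0^{t/2}h=1$. If $h$ vanished somewhere, so would $\dot h$, and $h$ would be identically zero. Thus $h>0$ and $b>0$.

For $\epsilon=0$, the parametrization of Step 1 is valid for all $s\ge0$. It reads $h=(1+4b-y^2)/4$ and $\dot y=-2h$. So $\dot h=yh$ vanishes only once, and $t=J_1(b)$. Writing $b=1/(4\sinh^2a)$, we find
\[
J_1=\int_0^1\frac{4\,dy}{\coth^2a-y^2}=4a\tanh a .
\]
Hence $a$ is the parameter of the introduction, and $b=b_t$ is determined by $t$.

\emph{Step 3: the nearby solutions.} For any $t>0$, the quantity $\dot h(t/2)$ is holomorphic in $(t,\epsilon,b)$ near $(t,0,b_t)$. Its $t$-derivative there is $\frac12\ddot h(t/2)=-h(t/2)^2\ne0$. So its zero set is locally a graph over $(\epsilon,b)$. This graph is $t=\mathcal T(\epsilon,b)$ for real parameters, hence also for complex ones. Since $\partial_bJ_n=-nJ_{n+1}$, equation \eqref{e1} can be solved for $b$:
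\[
b=b_t+\epsilon\,\frac{3bJ_4-2J_3}{J_2}\Big|_{b=b_t}+O(\epsilon^2).
\]
Insert this into \eqref{e2}, put $\epsilon=G^2/4$ and divide by $G$. This defines $Z_t$, and \eqref{inv} follows from \eqref{h2}, Step 2 and Lemma \ref{L3}. With $b=b_t$ and $j_n=b^nJ_n$, the first two coefficients are given by
\begin{align*}
4b^2\alpha&=j_2-2j_3,\\
16b^4\beta&=\frac{2(3j_4-2j_3)^2}{j_2}-(3j_4-12j_5+10j_6).
\end{align*}

\emph{Step 4: the coefficients.} Let $r=4b/(1+4b)=1/\cosh^2a$ and $d=2-3r$. Integrating $\frac{d}{dy}(yu^{-n})$ over $[0,1]$ gives
\[
j_{n+1}=\frac r{2n}\big(1+(2n-1)j_n\big),\qquad j_1=\frac a{\sinh a\cosh a}.
\]
Hence
\[
j_2-2j_3=\frac{dj_2-r}2=\frac r4\,(dj_1-3r)=\frac{\Delta(a)}{4\sinh a\cosh^5a},
\]
which is the formula for $\alpha$. At $t=t_c$ this quantity vanishes. So $j_2=r/d$ and $j_3=r/(2d)$, and in particular $d>0$. The recursion then yields
\begin{gather*}
j_4=\frac{r(4-r)}{12d},\qquad j_5=\frac{r(24-8r-7r^2)}{96d},\\
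j_6=\frac{r(64-24r-24r^2-21r^3)}{320d}.
\end{gather*}
Therefore
\[
16b^4\beta=\frac{r^3}{8d}-\frac{4r^3-21r^4}{32d}=\frac{21r^4}{32d}.
\]
Since $r/b=4\tanh^2a$ and $d=3\tanh^2a-1$, this gives $\beta(t_c)=\beta_c>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $t>t_c$, so that $\alpha(t)>0$. If $\varrho_t(t/2)$ were zero, \eqref{inv} would give $\Im G_t>0$ just above $t/2$, which is impossible. This proves (3).

Let $t_*$ be the supremum of the times $t$ such that $O_s-s/2$ is invertible for all $s\in(0,t]$. We have $t_*>0$ because $\|O_s-sP\|=O(s^{3/2})$, and $t_*\le t_c$ by (3). For $t<t_*$ we have $G_t(t/2)=0$, so \eqref{inv} holds.

We claim that $G_{t_*}(t_*/2)=0$. By Lemma \ref{L5}, $Z_{t_*}$ is not identically zero. So for every small $\rho>0$ there is $\delta>0$ such that $|Z_t|>\delta$ on the circle $|G|=\rho$, for all $t$ near $t_*$. Take such a $t<t_*$, and follow a ray from $t/2$ in the half-disc $\{z\in\mathbb C^+:|z-t/2|<\delta\}$. The identity \eqref{inv} persists as long as $|G_t|\le\rho$, so $|G_t|$ never reaches $\rho$. Letting $t\uparrow t_*$ gives $|G_{t_*}|\le\rho$ on the limiting half-disc. Since $\rho$ is arbitrarily small, the claim follows, and \eqref{inv} holds at time $t_*$.

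Suppose that $t_*<t_c$. Then $\alpha(t_*)\ne0$, so $G_{t_*}(z)=Z_{t_*}^{-1}(z-t_*/2)$ is real for real $z$ near $t_*/2$. As $\tau$ is faithful, $O_{t_*}-t_*/2$ is invertible. Invertibility is an open condition, so this contradicts the definition of $t_*$. Thus $t_*=t_c$. For $t<t_c$ we also get
\[
\tau[(O_t-t/2)^{-2}]=-G_t'(t/2)=-1/\alpha(t),
\]
which proves (1).

At $t=t_c$, \eqref{inv} gives $G^3\sim(z-t/2)/\beta_c$. The cube root is the one with argument $-\pi/2$ above $t/2$. Its argument on the two real half-lines is $-2\pi/3$ and $-\pi/3$. This gives the asymptotics in (2), and shows that $t/2$ lies in the support, so that there is no gap.
\end{proof}

\section{Analysis of the number of bands}

It remains to prove Theorem \ref{T2}(3). For small $t$, the spectrum of $O_t$ is within Hausdorff distance $O(t^{3/2})$ of $\{0,t\}$, so it is disconnected.

\subsection{Large times}
We follow the superconvergence argument of Bercovici and Voiculescu (\cite{BV}). By Theorem \ref{T1}, the $R$-transform of $\nu_t$ is bounded by $2t$ on a disc which does not depend on $t$. Since $\sigma_t^2\asymp t$, the $R$-transform $\widetilde R$ of $(O_t-\theta t)/\sigma_t$ satisfies
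\[
\widetilde R(\gamma)=\gamma+O(t^{-1/2}),\qquad|\gamma|\le3 .
\]
It is real on the real axis. Let $\widetilde G$ be the corresponding Cauchy transform and let $K(\gamma)=1/\gamma+\widetilde R(\gamma)$. On the circle $|\gamma|=2$ we have $\Im K(\gamma)=(3/4+o(1))\,\Im\gamma$. As $\Im\widetilde G<0$ on $\mathbb C^+$, continuation from infinity shows that, for large $t$, $|\widetilde G|<2$ and $K(\widetilde G(z))=z$ throughout $\mathbb C^+$.

Let $\lambda$ be an endpoint of a rescaled band. By Lemma \ref{L3}, $\widetilde G(\lambda)$ is real and $K(\widetilde G(\lambda))=\lambda$. It must be a critical point of $K$, since otherwise $\widetilde G$ would be real on both sides of $\lambda$. By Rouch\'e's theorem, $\gamma^2K'(\gamma)=\gamma^2-1+o(1)$ has exactly two zeros in $|\gamma|\le2$. So there are only two endpoints, and hence one band.

\subsection{Small ranks}
Fix $t$ and let $n=\lfloor1/\theta\rfloor$. Let $B$ be self-adjoint, centered and free from $P$, with $\|B\|\le2$ and $\|B\|_2\le1$. To bound $\|PBP\|$, we may assume that $P\le Q$, where $Q$ is a projection of rank $1/n$ free from $B$. In the compressed space, $nQBQ$ is distributed as a sum of $n$ free copies of $B$ (\cite{NS}, Lecture 14). The norm of such a sum is at most $\|B\|+2\sqrt n\,\|B\|_2$ (\cite{Voi}). Hence $\|PBP\|\le4/\sqrt n$.

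The unitary $Y_s^\star Y_r$ is free from $P$ and has trace $e^{-|s-r|/2}$. Applying the bound to its centered real and imaginary parts, we get
\[
\|PY_s^\star Y_rP-e^{-|s-r|/2}P\|\le8/\sqrt n .
\]
Define $W:L^2(\mathscr A,\tau)\to L^2([0,t];PL^2(\mathscr A,\tau))$ by $(W\zeta)(s)=PY_s^\star\zeta$. Then $W^\star W=O_t$, and $WW^\star$ has kernel $PY_s^\star Y_rP$. So
\[
\|WW^\star-\mathcal K\otimes1\|\le8t/\sqrt n,
\]
where $\mathcal K$ is the operator on $L^2[0,t]$ with the Ornstein--Uhlenbeck kernel $e^{-|s-r|/2}$. The operators $W^\star W$ and $WW^\star$ have the same nonzero spectrum. Therefore $\operatorname{supp}\nu_t\cup\{0\}$ converges to the spectrum of $\mathcal K$ in Hausdorff distance as $\theta\to0$. Since $\mathcal K$ is compact, positive and injective, its spectrum has infinitely many isolated points. The number of bands thus tends to infinity, which completes the proof of Theorem \ref{T2}.

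\end{document}
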